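\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\ol{\overline}
\def\wt{\widetilde}
\def\wh{\widehat}
\newcommand{\GT}{\textbf{\texttt{GT-SAGA}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Variance-Reduced Gradient Tracking over Primitive Weights --\\
The Worst-Case Complexity of \GT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case complexity of \GT{} with a constant step-size when the weight matrix is only assumed to be primitive and doubly stochastic. This assumption keeps the second largest eigenvalue modulus~$\rho$ below one. It does not do the same for the second largest singular value, on which the published guarantee depends. Consider~$n\geq16$ nodes whose largest local dataset has~$M$ components, all smooth and strongly convex with condition number~$Q\geq2$. We show that the best step-size needs~$\Theta\big(M+Qn^2/(1-\rho)^2\big)$ iterations per digit of mean-square accuracy, asymptotically and in the worst case over weights and costs. The factor~$n^2$ is necessary even when the weights have the same eigenvalues as exact averaging. If all self-weights are at least~$1/2$ and~$\rho\leq1/2$, the factor becomes~$n^{3/2}$, up to logarithms. The lower bounds rest on doubly stochastic matrices whose nontrivial eigenvalues are all zero and whose edge expansion is~$\mc{O}(1/n)$. This closes the gap between~$1/n$ and~$1/\sqrt n$ left by Mehta and Schulman.
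\end{abstract}

\section{Introduction}
A network of~$n$ nodes, communicating over a directed graph, is to solve
\begin{align*}
\mbox{P1}:\quad\min_{\mb{x}\in\mbb{R}^p}f(\mb{x})\triangleq\frac1n\sum_{i=1}^nf_i(\mb{x}),\qquad
f_i(\mb{x})\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb{x}),
\end{align*}
where only node~$i$ can evaluate the gradients of the~$f_{i,j}$. Xin, Khan, and Kar~\cite{GTSAGA,GTVR} proposed \GT{} for this problem. It feeds the SAGA estimator~\cite{SAGA} of each local gradient into gradient tracking~\cite{harnessing,DIGing}. Unlike the variance-reduced decentralized methods before it, \GT{} does not need symmetric weights. The assumptions of~\cite{GTSAGA}, which we keep, are as follows.
\begin{assump}\label{a1}
Every~$f_{i,j}$ is~$\mu$-strongly convex, with~$\mu>0$.
\end{assump}
\begin{assump}\label{a2}
Every~$f_{i,j}$ has an~$L$-Lipschitz gradient.
\end{assump}
\begin{assump}\label{a3}
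The nodes mix with a primitive, doubly stochastic matrix~$W$.
\end{assump}
Let~$Q\triangleq L/\mu$,~$M\triangleq\max_im_i$,~$m\triangleq\min_im_i$, and~$W_\infty\triangleq\frac1n\mb{1}\mb{1}^\top$. Let~$\sigma$ be the spectral norm of~$W-W_\infty$ and~$\rho$ its spectral radius. The guarantee in~\cite{GTSAGA,GTVR} is~$\mc{O}\big(\max\{M,\frac Mm\frac{Q^2}{(1-\sigma)^2}\}\log\frac1\epsilon\big)$ iterations for accuracy~$\epsilon$.

For a doubly stochastic matrix, primitivity is equivalent to~$\rho<1$. It does not imply~$\sigma<1$. For example, the de Bruijn matrix
\begin{align}\label{dB}
B=\frac12\begin{bmatrix}1&1&0&0\\0&0&1&1\\1&1&0&0\\0&0&1&1\end{bmatrix}
\end{align}
averages exactly in two steps, yet it preserves the norm of~$(1,1,-1,-1)^\top$. So~$\rho=0$ and~$\sigma=1$, and the guarantee is void on a topology that is among the best for averaging~\cite{deBruijn}. This raises two questions. What does Assumption~\ref{a3} guarantee by itself? Can~$\sigma$ be replaced by the smaller quantity~$\rho$, as it can for symmetric weights?

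Later work does not answer them. The improved analyses in~\cite{Koloskova,LiLinFang} assume symmetric weights, and the exact rates for deterministic gradient tracking in~\cite{Tian} are expressed through~$\sigma$. The eigenvalue-based bounds for stochastic gradient tracking in~\cite{ACS} also involve the condition number of an eigenvector basis, and~$B$ has no such basis. Gradient tracking over weights that average exactly in finite time is analyzed in~\cite{FTC}, in terms of that time. We know of no lower bound showing how the complexity must depend on~$n$ when~$\rho$ is fixed.

We show that, for~$n\geq16$ and~$Q\geq2$, the worst-case coefficient of~$\log\frac1\epsilon$ for \GT{} with the best constant step-size is
$$\Theta\left(M+\frac{Qn^2}{(1-\rho)^2}\right).$$
The main part is the lower bound. For every~$\rho\in[0,1)$, we give one matrix and one quadratic problem on which \GT{} diverges unless its step-size is~$\mc{O}\big((1-\rho)^2/(n^2L)\big)$. Thus~$\sigma$ cannot be replaced by~$\rho$. Moreover, the network-independent rate~$\mc{O}(M\log\frac1\epsilon)$ follows from the eigenvalue gap only when~$M=\Omega\big(Qn^2/(1-\rho)^2\big)$. Call~$W$ \emph{lazy} if all its diagonal entries are at least~$1/2$. Laziness does not remove the dependence on~$n$: at~$\rho=1/2$ it lowers~$n^2$ to~$n^{3/2}$, up to a factor~$\log^{3/2}n$ that we leave open. Table~\ref{tab} lists the bounds. The lower bounds concern \GT{} with a constant step-size, and not arbitrary decentralized methods.

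\begin{table}[h]
\caption{Coefficient of~$\log\frac1\epsilon$ for \GT{} with a constant step-size. Lower bounds are worst-case, for~$Q\geq2$ and large~$n$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Doubly stochastic weights}&\textbf{Upper bound}&\textbf{Lower bound}\\\hline
$\sigma<1$~\cite{GTSAGA,GTVR}&$\mc{O}\big(M+\frac Mm\frac{Q^2}{(1-\sigma)^2}\big)$&none given\\\hline
primitive (this work)&$\mc{O}\big(M+\frac{Qn^2}{(1-\rho)^2}\big)$&$\Omega\big(M+\frac{Qn^2}{(1-\rho)^2}\big)$\\\hline
lazy,~$\rho\leq\frac12$ (this work)&$\mc{O}\big(M+Qn^{3/2}\big)$&$\Omega\big(M+Q(n/\log n)^{3/2}\big)$\\\hline
\end{tabular}
\end{table}

The hard networks need a perfect spectrum together with a severe bottleneck, and their existence is a question of independent interest. The edge expansion of a doubly stochastic~$W$ is
$$\phi(W)\triangleq\min_{0<|\mc{S}|\leq n/2}\frac1{|\mc{S}|}\sum_{i\in\mc{S},\,j\notin\mc{S}}w_{ij}.$$
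Mehta and Schulman~\cite{MS} proved that~$\phi(W)\geq(1-\re\lambda_2)/(35n)$, where~$\lambda_2$ is a nontrivial eigenvalue with the largest real part. They also constructed matrices with all nontrivial eigenvalues zero and~$\phi\leq1/\sqrt n$, which left the exponent between~$1/2$ and~$1$. Mehta~\cite{Mehta} proposed a family that would attain the exponent~$1$ if its entries are nonnegative, and conjectured that they are. We prove that the exponent is~$1$ by a different construction. We are not aware of an earlier proof.

Section~\ref{desc} describes the algorithm and the networks. Section~\ref{analysis} contains the analysis and ends with the theorems.

\section{\GT: Algorithm and Network Description}\label{desc}
We stack the local vectors as the rows of~$n\times p$ matrices. The norm~$\|\cdot\|$ is the Frobenius norm for these stacks and the spectral norm for operators. We write~$\mb{x}^*$ for the minimizer of~$f$, and~$\mb{1}\mb{x}^*$ for the stack of its~$n$ copies.

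\GT{} starts from any~$\mb{x}^0$, with~$\mb{z}_{i,j}^0=\mb{x}_i^0$ and~$\mb{y}^{-1}=\mb{g}^{-1}=0$. At iteration~$k\geq0$, each node draws~$s_i^k$ uniformly and independently from~$\{1,\dots,m_i\}$, and the network computes
\begin{subequations}\label{alg}
\begin{align}
\mb{g}_i^k&=\nabla f_{i,s_i^k}(\mb{x}_i^k)-\nabla f_{i,s_i^k}(\mb{z}_{i,s_i^k}^k)+\frac1{m_i}\sum_{j=1}^{m_i}\nabla f_{i,j}(\mb{z}_{i,j}^k),\\
\mb{y}^k&=W\mb{y}^{k-1}+\mb{g}^k-\mb{g}^{k-1},\\
\mb{x}^{k+1}&=W\mb{x}^k-\alpha\mb{y}^k.
\end{align}
\end{subequations}
Then~$\mb{z}_{i,j}^{k+1}=\mb{x}_i^k$ for~$j=s_i^k$, and~$\mb{z}_{i,j}^{k+1}=\mb{z}_{i,j}^k$ otherwise. The draw at~$k=0$ has no effect, so this is Algorithm~1 of~\cite{GTSAGA}. For given~$\mu$,~$L$, and~$m_1,\dots,m_n$, define
\begin{align*}
\mc{R}\triangleq\limsup_{k\to\infty}\left(\mbb{E}\|\mb{x}^k-\mb{1}\mb{x}^*\|^2\right)^{1/k},\qquad
\mc{C}(W)\triangleq\inf_{\alpha>0}\ \sup\ \frac1{1-\mc{R}}.
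\end{align*}
The supremum is over all dimensions, starting points, and costs satisfying Assumptions~\ref{a1} and~\ref{a2}. The fraction is read as~$+\infty$ if~$\mc{R}\geq1$. For~$\mc{R}<1$, it is within~$1$ of~$1/\log(1/\mc{R})$, the asymptotic coefficient of~$\log\frac1\epsilon$ in the iteration count.

\textbf{The base chain.} Let~$n\geq16$,~$d\triangleq\lfloor n/16\rfloor$,~$\nu\triangleq n/4\geq4d$, and~$h\triangleq\nu-d\geq3$. Lemma~\ref{seq} below provides numbers~$1=r_0>r_1>\dots>r_d=h/\nu\geq3/4$ such that
\begin{align}\label{fix}
r_j+\frac1\nu\sum_{l=1}^j\frac{r_{j-l}}{r_{d-l}}=1,\qquad j=0,\dots,d.
\end{align}
For~$1\leq j\leq d$, let~$c_j\triangleq r_{j-1}-r_j$ and~$b_j\triangleq c_j/r_{j-1}$, so that~$r_j=\prod_{l=1}^j(1-b_l)$. Let~$b_0\triangleq1-\sum_{j=1}^db_j$. It is positive because~$\sum_{j=1}^db_j\leq(1-r_d)/r_d\leq1/3$. Define a matrix~$P$ on the states~$1,\dots,d+1$ by the nonzero entries
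\begin{align*}
P_{j,j+1}=1-b_j,\qquad P_{j,1}=b_j,\qquad P_{d+1,j}=\frac{b_{j-1}}h\quad(1\leq j\leq d),\qquad P_{d+1,d+1}=1-\frac{1-b_d}h.
\end{align*}
The chain moves along a path, occasionally resets to its start, and ends in the \emph{hub} state~$d+1$. The hub replaces exactly the mass that the resets remove from the path. Direct summation shows that~$P$ is row stochastic and that~$(1,\dots,1,h)P=(1,\dots,1,h)$.

This chain is a modification of the winning streak chain~\cite{LP}. Its transition pattern is that of the sliding-window minimum of a random walk~\cite{PT}, and~\eqref{fix} imitates the Sparre Andersen factorization for such walks. What is specific to~\eqref{fix} is that the stationary weights are constant along the path. This lets us pass to a doubly stochastic matrix on only~$\mc{O}(d)$ nodes.

\textbf{The network.} Replace each state~$j\leq d$ by four nodes~$(j,\lambda,\tau)$, where~$\lambda\in\{\pm1\}$ is the \emph{lane} and~$\tau\in\{\pm1\}$ is the \emph{sign}. Replace the hub by~$4h=n-4d$ nodes. For~$\theta\in\{0,1\}^d$, let~$V_\theta$ be the~$n\times n$ matrix with the following entries, all others being zero:
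\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
row&column&entry\\\hline
$(j,\lambda,\tau)$,~$j<d$&$(j+1,\lambda,\tau)$&$1-b_j$\\
$(j,\lambda,\tau)$&$(1,\lambda',\tau')$&$b_j(1+\theta_j\lambda'\tau\tau')/4$\\
$(d,\lambda,\tau)$&any hub node&$(1-b_d)/(4h)$\\
any hub node&$(j,\lambda,\tau)$&$b_{j-1}/(4h)$\\
any hub node&any hub node&$P_{d+1,d+1}/(4h)$
\end{tabular}
\end{center}
Let~$\Pi$ be the permutation matrix that flips~$\tau$ and fixes the hub nodes. Our hard weight matrices are
\begin{align}\label{hard}
W_\rho\triangleq\Pi\big(\rho I+(1-\rho)V_{(1,\dots,1)}\big),\quad\rho\in[0,1),\qquad\quad
W_{\rm lazy}\triangleq\tfrac12\big(I+V_{(0,\dots,0,1)}\big).
\end{align}
For a signal that is odd in~$\tau$, the two lanes feed the resets with opposite signs. The feedback cancels, so it does not show in the eigenvalues. Costs with unequal curvatures on the two lanes undo this cancellation.

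\section{\GT: Complexity Analysis}\label{analysis}
\subsection{Preliminaries}
Let~$\mc{F}^k$ be the history of the draws before iteration~$k$. Then~$\mbb{E}[\mb{g}_i^k|\mc{F}^k]=\nabla f_i(\mb{x}_i^k)$, and~$W_\infty\mb{y}^k=W_\infty\mb{g}^k$ by induction. Under Assumption~\ref{a3}, define~$A\triangleq W-W_\infty$,~$R(z)\triangleq(zI-A)^{-1}$, and
\begin{align*}
K\triangleq\max_{|z|=1}\|R(z)\|,\qquad\Gamma\triangleq\max_{|z|=1}\left(\|R(z)\|+|z-1|\,\|R(z)\|^2\right).
\end{align*}
Since~$A\mb{1}=0$, we have~$1\leq K\leq\Gamma$. The first bound below is a weak form of an inequality of Davies and Simon~\cite{DS}, and we include their argument.
\begin{lem}\label{res}
We have~$K\leq\sqrt2\,n/(1-\rho)$ and~$\Gamma\leq3K^2$. If~$W$ is lazy, then~$\Gamma\leq3K^{3/2}$.
\end{lem}
\begin{proof}
Let~$|z|=1$ and~$U=zR(z)=(I-\ol zA)^{-1}$. Since~$\|A\|\leq1$, the matrix~$U+U^*=U^*(2I-\ol zA-zA^*)U$ is positive semidefinite. In a Schur basis of~$A$, the matrix~$U$ is upper triangular with~$|U_{ii}|\leq1/(1-\rho)$. For~$i<j$, semidefiniteness gives~$|U_{ij}|=|(U+U^*)_{ij}|\leq2/(1-\rho)$. Summing the squared entries proves the first bound. The second follows from~$|z-1|\leq2$.

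If~$W$ is lazy, then~$2W-I$ is doubly stochastic. Considering the span of~$\mb{1}$ and its orthogonal complement separately gives~$\|A-\frac12I\|\leq\frac12$. On the unit circle,~$|z-\frac12|^2=\frac14+\frac12|z-1|^2$, so
$$\|R(z)\|^{-1}\geq|z-\tfrac12|-\tfrac12\geq\tfrac14|z-1|^2.$$
Hence~$|z-1|\,\|R(z)\|^2\leq2K^{3/2}$.
\end{proof}

The next lemma shows that the base chain exists.
\begin{lem}\label{seq}
System~\eqref{fix} has a solution with~$r_0=1$,~$r_d=h/\nu$, and~$\frac2{3\nu}\leq r_{j-1}-r_j\leq\frac4{3\nu}$ for~$1\leq j\leq d$.
\end{lem}
\begin{proof}
Let~$\mc{K}$ be the compact convex set of vectors~$(r_0,\dots,r_d)$ with~$r_0=1$ and~$0\leq r_{j-1}-r_j\leq2/\nu$. Since~$\nu\geq4d$, their entries lie in~$[\frac12,1]$. Define the continuous map~$\Psi(r)_j=1-\frac1\nu\sum_{l=1}^jr_{j-l}/r_{d-l}$. Then~$\Psi(r)_0=1$ and
\begin{align*}
\nu\big(\Psi(r)_{j-1}-\Psi(r)_j\big)=\frac1{r_{d-j}}-\sum_{l=1}^{j-1}\frac{r_{j-1-l}-r_{j-l}}{r_{d-l}}.
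\end{align*}
The first term lies in~$[1,1/r_d]$. The numerators in the sum are nonnegative and add up to~$1-r_{j-1}$, so the sum lies in~$[0,1/r_d-1]$. The right side therefore lies in~$[2-1/r_d,1/r_d]\subseteq[0,2]$. Thus~$\Psi$ maps~$\mc{K}$ into itself, and Brouwer's theorem gives a fixed point. At this point,~\eqref{fix} with~$j=d$ reads~$r_d=1-d/\nu\geq\frac34$. Hence~$[2-1/r_d,1/r_d]\subseteq[\frac23,\frac43]$.
\end{proof}

\subsection{Auxiliary Results}
We first compute the spectra of the base chain and of the network.
\begin{lem}\label{specP}
$\det(I-\zeta P)=1-\zeta$.
\end{lem}
\begin{proof}
The determinant is a sum over collections of vertex-disjoint simple cycles. A cycle of length~$l$ contributes the factor~$-\zeta^l$ times the product of its entries. The graph of~$P$ has two kinds of simple cycles.

A cycle that avoids the hub is~$1\to\dots\to j\to1$ for some~$j\leq d$. Its weight is~$r_{j-1}b_j=r_{j-1}-r_j$.

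A cycle through the hub visits exactly the last~$l$ states, for some~$1\leq l\leq d+1$, as one sees by tracing it backward from the hub. Call its weight~$\omega_l$. Put~$q_0=1$ and~$q_l=1/(\nu r_{d-l})$ for~$1\leq l\leq d$. Using~$h=\nu r_d$, we get~$\omega_1=1-(1-b_d)/h=q_0-q_1$. For~$2\leq l\leq d$ and~$j=d+1-l$,
$$\omega_l=\frac{b_j}h\cdot\frac{r_d}{r_j}=\frac1\nu\left(\frac1{r_j}-\frac1{r_{j-1}}\right)=q_{l-1}-q_l.$$

Two cycles of the same kind intersect. Cycles of different kinds, with lengths~$j$ and~$l$, are disjoint exactly when~$j+l\leq d+1$. Therefore, modulo~$\zeta^{d+1}$,
\begin{align*}
\det(I-\zeta P)&\equiv\Big(1-\sum_{j=1}^d(r_{j-1}-r_j)\zeta^j\Big)\Big(1-\sum_{l=1}^d(q_{l-1}-q_l)\zeta^l\Big)\\
&\equiv(1-\zeta)^2\Big(\sum_{j=0}^dr_j\zeta^j\Big)\Big(\sum_{l=0}^dq_l\zeta^l\Big)\equiv1-\zeta.
\end{align*}
The last step uses~\eqref{fix}, which says that~$\sum_{l=0}^jq_lr_{j-l}=1$ for~$j\leq d$. The determinant has degree at most~$d+1$ and vanishes at~$\zeta=1$, so its coefficient of~$\zeta^{d+1}$ is zero.
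\end{proof}

Let~$S$ be the nilpotent shift on~$\mbb{C}^d$ given by~$(S\varphi)(j)=(1-b_j)\varphi(j+1)$, with~$\varphi(d+1)=0$. Let~$\mc{E}$ be the space of vectors that vanish on the hub and equal~$\tau\varphi_\lambda(j)$ at~$(j,\lambda,\tau)$. We identify such a vector with the pair~$\varphi=(\varphi_+,\varphi_-)$.
\begin{lem}\label{specV}
The matrix~$V_\theta$ is doubly stochastic with eigenvalues~$1,0,\dots,0$. It preserves~$\mc{E}$, where it acts as the nilpotent operator
\begin{align}\label{N}
(N\varphi)_\lambda(j)=(S\varphi_\lambda)(j)+\theta_jb_j\,\frac{\varphi_+(1)-\varphi_-(1)}2.
\end{align}
Both matrices in~\eqref{hard} satisfy Assumption~\ref{a3}. The nontrivial eigenvalues of~$W_\rho$ are~$\pm\rho$, and those of~$W_{\rm lazy}$ equal~$\frac12$.
\end{lem}
\begin{proof}
The entries are nonnegative. The term~$\lambda'\tau\tau'$ cancels in every row sum and every column sum. These sums then equal one because~$P$ is row stochastic with stationary weights~$(1,\dots,1,h)$.

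The space~$\mbb{C}^n$ is the direct sum of four invariant subspaces.
\begin{enumerate}
\item On vectors that are constant on the hub and depend only on~$j$ elsewhere,~$V_\theta$ acts as~$P$.
\item On vectors supported on the hub with zero sum, it acts as zero.
\item On vectors that vanish on the hub and equal~$\lambda\varphi(j)$ elsewhere, it acts as~$S$.
\item On~$\mc{E}$, summing the reset entries over~$\lambda'$ and~$\tau'$ gives~\eqref{N}.
\end{enumerate}
Under~$N$, the difference~$\varphi_+-\varphi_-$ evolves by~$S$, so it vanishes after~$d$ steps. From then on both lanes evolve by~$S$. Hence~$N^{2d}=0$, and Lemma~\ref{specP} gives the spectrum of~$V_\theta$.

The matrix~$\Pi$ equals~$-I$ on~$\mc{E}$ and~$I$ on the other three subspaces. This gives the spectra of the matrices in~\eqref{hard}. They are doubly stochastic and their powers converge to~$W_\infty$, so they are primitive.
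\end{proof}

We now describe the hard costs. Given~$H=\operatorname{diag}(H_1,\dots,H_n)$ with~$H_i\in\{\mu,L\}$, let~$p=n+1$,~$\mb{x}^0=0$, and
\begin{align}\label{cost}
f_{i,j}(\mb{x})=\frac{H_i}2\sum_{l=1}^n[\mb{x}]_l^2+[\mb{x}]_i+\frac\mu2\big([\mb{x}]_{n+1}-1\big)^2,\qquad j=1,\dots,m_i.
\end{align}
These costs satisfy Assumptions~\ref{a1} and~\ref{a2}. Define
$$\mc{P}(z)\triangleq(zI-W)^2+\alpha(z-1)H.$$
\begin{lem}\label{test}
For the problem~\eqref{cost}, any doubly stochastic~$W$, and any~$\alpha>0$, we have~$\mc{R}\geq1-\min\{1/M,2\alpha\mu\}$. If~$\mc{P}(z)$ is singular for some~$|z|>1$, then~$\mc{R}>1$.
\end{lem}
\begin{proof}
The gradients are affine and the estimators are unbiased. Hence the means~$\mbb{E}\mb{x}^k$ and~$\mbb{E}\mb{y}^k$ follow~\eqref{alg} with exact gradients. Also,~$\mbb{E}\|\mb{x}^k-\mb{1}\mb{x}^*\|^2\geq\|\mbb{E}\mb{x}^k-\mb{1}\mb{x}^*\|^2$. In the last coordinate, the mean error at every node is~$-(1-\alpha\mu)^k$. So~$\mc{R}\geq1-2\alpha\mu$.

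The bound~$\mc{R}\geq1-1/M$ is trivial for~$M=1$. Otherwise, take a node with~$m_i=M$, and let~$\xi^k$ be the last coordinate of~$\mb{x}_i^k$. By~\eqref{alg},~$\xi^{k+1}$ is an~$\mc{F}^k$-measurable quantity plus~$\alpha\mu[\mb{z}^k_{i,s_i^k}]_{n+1}$. For~$k\geq2$, consider the event that~$s_i^1,\dots,s_i^{k-2}\neq1$ and~$s_i^{k-1}=2$. It has probability~$(1-1/M)^{k-2}/M$. On this event, the outcomes~$s_i^k=1$ and~$s_i^k=2$ give values of~$\xi^{k+1}$ that differ by~$\alpha\mu\xi^{k-1}$. Thus
$$(\xi^{k-1}-1)^2+\mbb{E}\big[(\xi^{k+1}-1)^2\,|\,\mc{F}^k\big]\geq(\xi^{k-1}-1)^2+\frac{(\alpha\mu\xi^{k-1})^2}{2M}.$$
The right side is bounded below by a positive constant independent of~$k$. Taking expectations gives~$\mc{R}\geq1-1/M$.

Finally, let~$X^k,Y^k\in\mbb{R}^{n\times n}$ be the first~$n$ columns of~$\mbb{E}\mb{x}^k$ and~$\mbb{E}\mb{y}^k$. Then~$X^0=0$,~$Y^0=I$, and
$$X^{k+1}=WX^k-\alpha Y^k,\qquad Y^{k+1}=WY^k+H(X^{k+1}-X^k).$$
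Suppose that~$\mc{R}\leq1$. For every~$|z|>1$, the series~$\wh X=\sum_kX^kz^{-k}$ converges, and by the first recursion so does~$\wh Y=\sum_kY^kz^{-k}$. They satisfy~$(zI-W)\wh X=-\alpha\wh Y$ and~$(zI-W)\wh Y=zI+(z-1)H\wh X$. Hence~$\mc{P}(z)\wh X=-\alpha zI$, and~$\mc{P}(z)$ is invertible.
\end{proof}

The next two lemmas find such a singular point for every step-size above a threshold.
\begin{lem}\label{unst}
Let~$W=W_\rho$ and~$Q\geq2$. Let~$H_i=L$ on the lane~$\lambda=+1$, and~$H_i=\mu$ at all other nodes. If~$\alpha\geq25000(1-\rho)^2/(n^2L)$, then~$\mc{P}(z)$ is singular for some real~$z<-1$.
\end{lem}
\begin{proof}
Write~$\gamma=1-\rho$ and~$z=-w$ with~$w\geq1$. Put
$$u=\frac{w-\rho}\gamma,\qquad a_+=\frac{\sqrt{\alpha(w+1)L}}\gamma,\qquad a_-=\frac{\sqrt{\alpha(w+1)\mu}}\gamma.$$
The space~$\mc{E}$ is invariant under~$W$ and~$H$, and on it~$zI-W=-\gamma(u-N)$. It therefore suffices to find~$w>1$, a pair~$\varphi\neq0$, and a pair~$\psi$ such that
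\begin{align}\label{pair}
(u-N)\varphi=\psi,\qquad\big((u-N)\psi\big)_\lambda=a_\lambda^2\varphi_\lambda\quad(\lambda=\pm).
\end{align}

\emph{Step 1: one lane.} Let~$b=(b_1,\dots,b_d)^\top$ and
$$F(t)\triangleq\big((t-S)^{-1}b\big)(1)=\sum_{j=1}^dc_jt^{-j}.$$
For~$0<a<u$ and scalars~$\xi,\omega$, define vectors in~$\mbb{C}^d$ by
$$\chi^\pm=(\omega\pm a\xi)(u\mp a-S)^{-1}b,\qquad\varphi^a=\frac{\chi^+-\chi^-}{2a},\qquad\psi^a=\frac{\chi^++\chi^-}2.$$
Since~$(u-S)\chi^\pm=\pm a\chi^\pm+(\omega\pm a\xi)b$, we obtain
\begin{align}\label{lane}
(u-S)\varphi^a=\psi^a+\xi b,\qquad(u-S)\psi^a=a^2\varphi^a+\omega b.
\end{align}
The first entries of these vectors are
\begin{align*}
\begin{bmatrix}\varphi^a(1)\\\psi^a(1)\end{bmatrix}=T(a)\begin{bmatrix}\xi\\\omega\end{bmatrix},\qquad
T(a)\triangleq\begin{bmatrix}C(a)&D(a)\\a^2D(a)&C(a)\end{bmatrix},
\end{align*}
where~$C(a)=\frac12\big(F(u-a)+F(u+a)\big)$ and~$D(a)=\frac1{2a}\big(F(u-a)-F(u+a)\big)$.

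\emph{Step 2: two lanes.} Suppose that~$a_+<u$, and let~$\Delta\triangleq\frac12\big(T(a_+)-T(a_-)\big)$. The Taylor coefficients of~$a\mapsto F(u-a)$ are positive. Hence~$C$ and~$D$ are power series in~$a^2$ with positive coefficients, and~$\Delta$ is a positive matrix. Its Perron root~$\Lambda(w)$ is at least its diagonal entry, so
\begin{align}\label{perron}
\Lambda(w)\geq\frac{C(a_+)-C(a_-)}2\geq\frac{F''(u)}4\,(a_+^2-a_-^2).
\end{align}
If~$\Lambda(w)=1$, let~$(\xi,\omega)$ be a positive Perron vector, and set~$\varphi_\lambda=\varphi^{a_\lambda}$ and~$\psi_\lambda=\psi^{a_\lambda}$. Then
$$\frac{\varphi_+(1)-\varphi_-(1)}2=\xi>0,\qquad\frac{\psi_+(1)-\psi_-(1)}2=\omega.$$
By~\eqref{N}, equations~\eqref{lane} become~\eqref{pair}. It remains to find~$w>1$ with~$a_+<u$ and~$\Lambda(w)=1$.

\emph{Step 3: the crossing.} As~$w\to\infty$, the number~$u$ grows linearly while~$a_\pm=\mc{O}(\sqrt w)$. Thus~$C=\mc{O}(w^{-1})$,~$D=\mc{O}(w^{-2})$, and~$\Lambda(w)\to0$. Let~$w_0\geq1$ be the smallest number such that~$a_+<u$ on~$(w_0,\infty)$. The function~$\Lambda$ is continuous on this interval.

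If~$a_+=u$ at~$w_0$, then~$C(a_+)\to\infty$ as~$w\downarrow w_0$, while~$C(a_-)$ stays bounded. So~$\Lambda(w)\to\infty$. Otherwise~$w_0=1$, and~$a_+<u=1$ there. Lemma~\ref{seq}, together with~$d(d+2)\geq\frac34(d+1)^2$ and~$d+1\geq n/16$, gives
$$F''(1)=\sum_{j=1}^dj(j+1)c_j\geq\frac{8d(d+1)(d+2)}{9n}\geq\frac{n^2}{6144}.$$
At~$w=1$ we also have~$a_+^2-a_-^2=2\alpha(L-\mu)/\gamma^2\geq\alpha L/\gamma^2$. Then~\eqref{perron} yields~$\Lambda(1)\geq\alpha Ln^2/(24576\gamma^2)>1$. In both cases,~$\Lambda(w)=1$ for some~$w>w_0$.
\end{proof}

\begin{lem}\label{unstlazy}
There are absolute constants~$n_0$ and~$C_0$ for which the following holds. Let~$W=W_{\rm lazy}$,~$n\geq n_0$, and~$Q\geq2$. Let~$H_i=\mu$ at the two nodes~$(1,+1,\pm1)$, and~$H_i=L$ at all other nodes. If~$\alpha L\geq C_0(\log n/n)^{3/2}$, then~$\mc{P}(z)$ is singular for some~$z$ with~$\re z>1$.
\end{lem}
\begin{proof}
Put~$\beta=2\alpha L$,~$\kappa=1-1/Q\in[\frac12,1)$, and~$q=d+1$. For a complex~$t$ with~$0<|t|<1$, define
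$$\delta=1-t,\qquad a=\frac\beta2\left(\sqrt{1+4\delta/\beta}-1\right),\qquad t'=t+2a,\qquad z=1-\frac{a^2}{2\beta},$$
using the principal square root. Since~$\re\delta>0$, we have~$\re a>0$. Moreover~$\delta=a(1+a/\beta)$, so~$|a|\leq|\delta|$ and~$2z-1=t+a$.

\emph{Step 1: a scalar equation.} Let~$e$ be the coordinate vector of~$\varphi_+(1)$. On~$\mc{E}$,
$$4\mc{P}(z)=(t-N)(t'-N)+\kappa a^2ee^\top.$$
Here~$\theta=(0,\dots,0,1)$. By~\eqref{N}, the vector~$Ne$ equals~$b_d/2$ at position~$d$ of both lanes and is zero elsewhere. After that, both lanes evolve by~$S$. Hence
$$e^\top(t-N)^{-1}e=t^{-1}+\tfrac12c_d\,t^{-q}.$$
For~$t'\neq0$, the inverse of~$(t-N)(t'-N)$ is~$\frac1{2a}\big((t-N)^{-1}-(t'-N)^{-1}\big)$. By the determinant formula for a rank-one update,~$\mc{P}(z)$ is singular if
\begin{align}\label{scalar}
t^q=-\Phi(t),\qquad\Phi(t)\triangleq\frac{\kappa c_d\,a}4\cdot\frac{1-(t/t')^q}{1+\kappa a^2/(tt')},
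\end{align}
provided that the denominators are nonzero.

\emph{Step 2: a region in which~$\re z>1$.} Let~$\vartheta=\sqrt{(\log q)/q}$, and let~$l$ be an odd integer nearest to~$q\vartheta$. Consider
$$t=\exp\left(\frac{\mathrm{i}\pi l-\zeta}q\right),\qquad\zeta\in\mc{Z}\triangleq\{1\leq\re\zeta\leq3\log q,\ |\im\zeta|\leq2\pi\}.$$
For large~$n$, uniformly on~$\mc{Z}$ and with absolute constants,
$$|\delta|=\Theta(\vartheta),\qquad\frac1{2q}\leq\re\delta=\mc{O}(\vartheta^2).$$
We claim that~$\re a^2<0$. If not, then~$|a|\leq\sqrt2\re a\leq\sqrt2\re\delta=\mc{O}(\vartheta^2)$. Since~$\beta=\Omega(C_0\vartheta^3)$, this gives
$$|\delta|\leq|a|+|a|^2/\beta=\mc{O}(\vartheta^2+\vartheta/C_0),$$
which contradicts~$|\delta|=\Theta(\vartheta)$ when~$C_0$ and~$n_0$ are large. It follows that~$\re z>1$, that~$\re t'=\re(2z-1+a)>1$, and that~$\re a>\re\delta\geq1/(2q)$.

\emph{Step 3: a root in this region.} On~$\mc{Z}$ we have~$|t/t'|^q\leq\exp(-1)$. For large~$n$ we also have~$|\kappa a^2/(tt')|\leq|\delta|^2/|t|\leq\frac12$. So the three factors~$a$,~$1-(t/t')^q$, and~$1+\kappa a^2/(tt')$ have positive real parts. Their principal logarithms define a continuous logarithm of~$\Phi$ with imaginary part at most~$3\pi/2$ in absolute value.

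Since~$c_d=\Theta(1/q)$ and~$1/(2q)\leq|a|\leq2$, the modulus~$|\Phi|$ lies between constant multiples of~$q^{-2}$ and~$q^{-1}$. For large~$n$, the map~$\zeta\mapsto-\log\Phi(t)$ therefore sends~$\mc{Z}$ into itself. By Brouwer's theorem it has a fixed point. There,~$t^q=-\exp(-\zeta)=-\Phi(t)$ because~$l$ is odd. This is~\eqref{scalar}.
\end{proof}

The matching upper bound uses exponentially weighted norms, in the spirit of the small-gain analysis in~\cite{DIGing}. Fix a horizon~$T$ and let~$\eta\triangleq\frac12\min\{\alpha\mu,1/M\}$. For a scalar sequence~$v$ and a sequence of stacks~$\mb{v}$, write
$$\Sigma(v)\triangleq\sum_{k=0}^T(1-\eta)^{-k}\,\mbb{E}v^k,\qquad|\mb{v}|^2\triangleq\Sigma(\|\mb{v}\|^2).$$
Let~$\mb{g}^*$ be the stack of the~$\nabla f_i(\mb{x}^*)$, so that~$W_\infty\mb{g}^*=0$. Define
\begin{gather*}
\mb{G}^k\triangleq\mb{g}^k-\mb{g}^*,\qquad\wt{\mb{x}}^k\triangleq(I-W_\infty)\mb{x}^k,\qquad
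E_0^2\triangleq\|\mb{x}^0-\mb{1}\mb{x}^*\|^2+L^{-2}\|\mb{g}^*\|^2,\\
\mc{D}^k\triangleq\sum_{i=1}^n\big\langle\nabla f_i(\mb{x}_i^k)-\nabla f_i(\mb{x}^*),\,\mb{x}_i^k-\mb{x}^*\big\rangle\geq\mu\|\mb{x}^k-\mb{1}\mb{x}^*\|^2.
\end{gather*}
\begin{lem}\label{gain}
Let Assumptions~\ref{a1}--\ref{a3} hold and let~$0<\alpha\leq1/(60\Gamma L)$. Then
$$|\mb{G}|^2\leq6L\,\Sigma(\mc{D})+4ML^2E_0^2,\qquad|\wt{\mb{x}}|\leq4\alpha\Gamma|\mb{G}|+3\Gamma E_0.$$
\end{lem}
\begin{proof}
Let~$v_i^k$ be the average over~$j$ of~$\|\nabla f_{i,j}(\mb{x}_i^k)-\nabla f_{i,j}(\mb{x}^*)\|^2$. Let~$t_i^k$ be the same average with~$\mb{z}_{i,j}^k$ in place of~$\mb{x}_i^k$. As in~\cite{SAGA}, the row~$\mb{G}_i^k$ is a sampled term of the first type minus a centered sampled term of the second type. Together with the table update, this gives
$$\mbb{E}\big[\|\mb{G}_i^k\|^2|\mc{F}^k\big]\leq2v_i^k+2t_i^k,\qquad
\mbb{E}\big[t_i^{k+1}|\mc{F}^k\big]=\Big(1-\frac1{m_i}\Big)t_i^k+\frac{v_i^k}{m_i}.$$
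The second relation implies~$(1/m_i-\eta)\Sigma(t_i)\leq t_i^0+\Sigma(v_i)/m_i$. Since~$\eta\leq1/(2m_i)$, we get~$\Sigma(t_i)\leq2Mt_i^0+2\Sigma(v_i)$. Co-coercivity gives~$\sum_iv_i^k\leq L\mc{D}^k$, and smoothness gives~$\sum_it_i^0\leq L^2E_0^2$. The first bound follows.

For the second bound, let~$|z_0|=1$ and~$z=\varrho z_0$ with~$\sqrt{1-\eta}\leq\varrho\leq1$. Then~$|z-z_0|\,\|R(z_0)\|\leq\eta\Gamma\leq\frac12$. By a Neumann series,~$R(z)$ exists and
\begin{align}\label{circle}
\|R(z)\|\leq2\|R(z_0)\|\leq2\Gamma,\qquad|z-1|\,\|R(z)\|^2\leq4\big(|z_0-1|+\eta\big)\|R(z_0)\|^2\leq4\Gamma.
\end{align}
In particular,~$\rho<\sqrt{1-\eta}$. With~$\wt{\mb{y}}^k=(I-W_\infty)\mb{y}^k$, the algorithm gives
$$\wt{\mb{x}}^{k+1}=A\wt{\mb{x}}^k-\alpha\wt{\mb{y}}^k,\qquad\wt{\mb{y}}^{k+1}=A\wt{\mb{y}}^k+(I-W_\infty)(\mb{G}^{k+1}-\mb{G}^k).$$
Fix a sample path, and replace~$\mb{G}^k$ by zero for~$k>T$ in these recursions. This does not change~$\wt{\mb{x}}^0,\dots,\wt{\mb{x}}^T$. Using~$\mb{y}^0-\mb{G}^0=\mb{g}^*$, we obtain on the circle~$|z|=\sqrt{1-\eta}$ that
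$$\sum_{k\geq0}\wt{\mb{x}}^kz^{-k}=zR(z)\wt{\mb{x}}^0-\alpha zR(z)^2\mb{g}^*-\alpha(z-1)R(z)^2(I-W_\infty)\sum_{k=0}^T\mb{G}^kz^{-k}.$$
Parseval's identity,~\eqref{circle}, and Minkowski's inequality yield
$$|\wt{\mb{x}}|\leq2\Gamma E_0+4\alpha\Gamma^2LE_0+4\alpha\Gamma|\mb{G}|.$$
Since~$4\alpha\Gamma L\leq1$, the second bound follows.
\end{proof}

\subsection{Main Results}
We begin with a guarantee that holds for every matrix allowed by Assumption~\ref{a3}, including those with~$\sigma=1$.
\begin{theorem}\label{upper}
Let Assumptions~\ref{a1}--\ref{a3} hold and let~$0<\alpha\leq1/(60\Gamma L)$. Then, for all~$k\geq0$,
$$\mbb{E}\|\mb{x}^k-\mb{1}\mb{x}^*\|^2\leq\frac{2(M+10\Gamma)}{\alpha\mu}\,E_0^2\left(1-\frac12\min\Big\{\alpha\mu,\frac1M\Big\}\right)^k.$$
In particular,~$\mc{C}(W)\leq\max\{2M,120\,Q\Gamma\}$.
\end{theorem}
\begin{proof}
Let~$e^k=\|W_\infty\mb{x}^k-\mb{1}\mb{x}^*\|^2$, which is at most~$\mc{D}^k/\mu$. Since~$W_\infty\mb{x}^{k+1}=W_\infty\mb{x}^k-\alpha W_\infty\mb{G}^k$,
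$$e^{k+1}\leq e^k-2\alpha\langle\mb{G}^k,\mb{x}^k-\mb{1}\mb{x}^*\rangle+2\alpha\langle\mb{G}^k,\wt{\mb{x}}^k\rangle+\alpha^2\|\mb{G}^k\|^2.$$
The first inner product has conditional mean~$\mc{D}^k$. We take expectations, multiply by~$(1-\eta)^{-k}$, and sum over~$k\leq T$ to get
$$2\alpha\Sigma(\mc{D})\leq\eta\Sigma(e)+e^0+2\alpha|\mb{G}||\wt{\mb{x}}|+\alpha^2|\mb{G}|^2.$$
Here~$\eta\Sigma(e)\leq\frac\alpha2\Sigma(\mc{D})$ and~$e^0\leq E_0^2$. By Lemma~\ref{gain} and Young's inequality,~$2\alpha|\mb{G}||\wt{\mb{x}}|\leq9\alpha^2\Gamma|\mb{G}|^2+9\Gamma E_0^2$. Using~$\Gamma\geq1$ and Lemma~\ref{gain} again,
$$\tfrac32\alpha\Sigma(\mc{D})\leq10\alpha^2\Gamma|\mb{G}|^2+10\Gamma E_0^2\leq\alpha\Sigma(\mc{D})+(M+10\Gamma)E_0^2.$$
Thus~$\Sigma(\mc{D})\leq2(M+10\Gamma)E_0^2/\alpha$ for every~$T$. The last term of this sum gives the claim at~$k=T$.
\end{proof}

The next theorem is our main result.
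\begin{theorem}\label{lower}
Let~$n\geq16$,~$\rho\in[0,1)$, and~$Q\geq2$, and let~$m_1,\dots,m_n$ be arbitrary. The matrix~$W_\rho$ is primitive and doubly stochastic, with second largest eigenvalue modulus~$\rho$. There is a quadratic problem satisfying Assumptions~\ref{a1} and~\ref{a2} on which \GT{} with weights~$W_\rho$, started at zero, has
$$\mc{R}\geq1-\min\left\{\frac1M,\ \frac{50000\,(1-\rho)^2}{Qn^2}\right\}\qquad\mbox{for every }\alpha>0.$$
Consequently, with absolute constants,
$$\sup_W\ \mc{C}(W)=\Theta\left(M+\frac{Qn^2}{(1-\rho)^2}\right),$$
where~$W$ ranges over the~$n\times n$ doubly stochastic matrices whose second largest eigenvalue modulus is at most~$\rho$.
\end{theorem}
\begin{proof}
The properties of~$W_\rho$ are in Lemma~\ref{specV}. Take the problem~\eqref{cost} with~$H$ as in Lemma~\ref{unst}. If~$\alpha\geq25000(1-\rho)^2/(n^2L)$, then Lemmas~\ref{test} and~\ref{unst} give~$\mc{R}>1$. For smaller~$\alpha$, the first part of Lemma~\ref{test} gives the stated bound. In the other direction, Lemma~\ref{res} gives~$\Gamma\leq6n^2/(1-\rho)^2$ for every~$W$ in the class, and Theorem~\ref{upper} applies.
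\end{proof}

At~$\rho=0$, the matrices~$W_0$ and~$W_\infty$ have the same eigenvalues. Yet~$\mc{C}(W_0)=\Theta(M+Qn^2)$, while~$\mc{C}(W_\infty)=\mc{O}(M+Q)$ by Theorem~\ref{upper}.

The same lower bound holds on~$4n$ nodes for a matrix with~$\sigma=1$. Replace~$W_\rho$ by~$W_\rho\otimes B$, with~$B$ from~\eqref{dB}, and replace~$H$ by~$H\otimes I_4$. This adds only zero eigenvalues, and it leaves the action of~$\mc{P}(z)$ on the vectors~$v\otimes\mb{1}$ unchanged. The new matrix preserves the norm of~$\mb{1}\otimes(1,1,-1,-1)^\top$.

We next treat lazy weights.
\begin{theorem}\label{lazy}
Let~$n\geq n_0$ and~$Q\geq2$, and let~$m_1,\dots,m_n$ be arbitrary. Every lazy doubly stochastic~$W$ with~$\rho\leq\frac12$ has~$\mc{C}(W)=\mc{O}(M+Qn^{3/2})$. The matrix~$W_{\rm lazy}$ belongs to this class and satisfies
$$\mc{C}(W_{\rm lazy})=\Omega\big(M+Q(n/\log n)^{3/2}\big).$$
\end{theorem}
\begin{proof}
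Lemma~\ref{res} gives~$\Gamma\leq3(2\sqrt2\,n)^{3/2}$, so the upper bound follows from Theorem~\ref{upper}. The matrix~$W_{\rm lazy}$ is in the class by~\eqref{hard} and Lemma~\ref{specV}. Take the problem~\eqref{cost} with~$H$ as in Lemma~\ref{unstlazy}. By Lemmas~\ref{test} and~\ref{unstlazy}, every step-size with~$\mc{R}<1$ satisfies~$\alpha L<C_0(\log n/n)^{3/2}$. For such a step-size, Lemma~\ref{test} gives~$1-\mc{R}\leq\min\{1/M,2\alpha\mu\}$.
\end{proof}

Finally, the same network shows that the inequality~$\phi(W)\geq(1-\re\lambda_2)/(35n)$ of~\cite{MS} is tight up to a constant factor.
\begin{theorem}\label{expansion}
For every~$n\geq16$, there is an~$n\times n$ doubly stochastic matrix with eigenvalues~$1,0,\dots,0$ and edge expansion at most~$32/n$.
\end{theorem}
\begin{proof}
Take any~$V_\theta$. Its eigenvalues are given by Lemma~\ref{specV}. Let~$\mc{S}$ consist of the~$4d\leq n/4$ nodes outside the hub. The entries with row in~$\mc{S}$ and column outside~$\mc{S}$ sum to~$4(1-b_d)$. Hence~$\phi(V_\theta)\leq1/d\leq32/n$.
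\end{proof}

\end{document}
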